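# Fat-Shattering Dimension of Aggregated Experts: Optimal Bounds for Maxima and Medians

Claude

*Autonomous unpublished manuscript*

**Abstract.** An aggregation rule combines $k$ real-valued experts, drawn from classes $F_1,\dots,F_k$, into one predictor. Attias and Kontorovich asked whether, for rules that commute with shifts, the $\gamma$-fat-shattering dimension of the result is $O(D\log k)$, where $D=\sum_i\mathrm{fat}_\gamma(F_i)$. They conjectured this for the maximum. We prove the conjecture, with the bound $80D\ln(80k)$, for every weighted quantile. We answer the general question negatively: for the mean, and for every rule that blends experts instead of selecting one, no bound in terms of $D$ and $k$ exists. For arbitrary max–min formulas we improve $O(D\log^2D)$ to $O(D\log^2k/\log\log k)$. Finally, we construct classes of dimension one on $n$ points with $\exp(\Omega(\log^{3/2}n))$ functions pairwise separated at the shattering scale. Hence the counting argument used for Boolean classes has no same-scale analogue.

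## I. Introduction

The fat-shattering dimension [1] governs the learnability of real-valued classes [2], as the VC dimension does for Boolean ones. In the Boolean case the cost of aggregation is well understood. Any fixed combination of $k$ classes of VC dimension $d$ has dimension $O(dk\log k)$ [3], [4], and unions attain this order [5], [6].

The real-valued case has resisted. The bound $O(D\log k)$ for the maximum was claimed in the conference version of [7], but the proof contained an error. Attias and Kontorovich [8] obtained $25D\log^2(90D)$. They posed the $\log k$ bound as an open problem for rules that commute with shifts, and stated that they believe it at least for the maximum.

Such aggregates are common. The worst-case loss under $k$ adversarial corruptions is a $k$-fold maximum [7], clustering losses are minima, and boosted regressors are weighted medians [9]. In each case one expert supplies the output at each input, and its index can be written with $\ln k$ nats. The conjecture says that this factor is the whole price of aggregation.

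**Novelty and Contribution:** We prove four results. All compare dimensions at the same scale $\gamma$, and the upper bounds need no boundedness assumption.

1. Maxima, minima, medians and all weighted quantiles satisfy the optimal bound $O(D\log k)$ (Theorem 1).
2. Every max–min formula satisfies $O(D\log^2k/\log\log k)$ (Theorem 2).
3. A shift-commuting rule that is not a selection rule admits no bound at all (Theorem 3).
4. Packing numbers at the shattering scale can be superpolynomial in dimension one (Theorem 4).

Theorems 1 and 3 settle the conjecture and the general question of [8]. For max–min formulas other than quantiles, we remain a factor $\log k/\log\log k$ from the lower bound.

Other earlier bounds for general classes change the scale or depend on the domain $\Omega$. Duan [10] uses dimensions at scale $c\gamma/\sqrt k$. For classes bounded by $R$, [8, Thm. 2] uses scale $c\varepsilon\gamma$ and a factor $\log^{1+\varepsilon}(Rk/\gamma)$. The journal version of [7] obtains $O(D\log k\log^2|\Omega|)$.

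Our proofs count shattered sets, a device of Pajor [11] that was adapted to real-valued and partial classes in [2], [12]. Unbalanced splits of a class were exploited in [13], [14]. Passing to an extremal subfamily to make it spread is familiar from work on sunflowers [15]. The new step is to regularize all experts jointly, so that small gains from many experts pay together for one label.

**Organization:** Section II sets up the model and a rate-regularized objective. Section III treats quantiles, and Section IV treats general rules. Section V gives the packing construction, and Section VI concludes. Proofs are in the appendices.

## II. Aggregation as a Routing System

**System Model:** Let $F_1,\dots,F_k\subseteq\mathbb R^\Omega$ be nonempty. For a rule $G:\mathbb R^k\to\mathbb R$, put
$$G(F_1,\dots,F_k)=\{x\mapsto G(f_1(x),\dots,f_k(x)):f_i\in F_i\}.$$
The rule *commutes with shifts* if $G(v+t\mathbf 1)=G(v)+t$ for all $v$ and $t$. We use three increasingly general families of such rules.

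- A *weighted quantile* is given by a probability vector $w$ and $\theta\in(0,1]$:
$$G(v)=\max\Big\{t:\sum_{i:\,v_i\ge t}w_i\ge\theta\Big\}.$$
Uniform weights give the order statistics. For even $k$, "median" means the upper or lower median.
- A *lattice rule* is $G(v)=\max_{A\in\mathcal A}\min_{i\in A}v_i$, where $\mathcal A$ is a nonempty family of nonempty subsets of $[k]$. Every formula built from max and min has this form.
- A *selection rule* is a shift-commuting rule for which there is a finite set $O\subset\mathbb R$ such that, for every $v$, some $i$ satisfies $G(v)-v_i\in O$. It routes each input to one expert, up to finitely many offsets.

**Shattering and Dimension:** Fix $\gamma>0$. A class $F$ *$\gamma$-shatters* $x_1,\dots,x_m$ if there is a witness $r\in\mathbb R^m$ such that, for every $y\in\{\pm1\}^m$, some $f\in F$ satisfies
$$y_j\,(f(x_j)-r_j)\ge\gamma\qquad(j\in[m]).$$
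The supremum of such $m$ is $\mathrm{fat}_\gamma(F)$. We write $d_i=\mathrm{fat}_\gamma(F_i)$ and assume $D=\sum_id_i<\infty$.

The definition in [8] allows the margin $\gamma$ to be approached without being attained. Our results hold for it too. For the upper bounds, restrict to the finite shattered set and use a slightly smaller margin. Our counterexamples are finite classes, for which the definitions agree.

**Rate-Regularized Objective:** Suppose the aggregate class shatters $x_1,\dots,x_m$ with witness $r$. For each $y$, fix experts $f_1^y,\dots,f_k^y$ realizing it, and define their votes
$$h_i^y(j)=\begin{cases}+1,&f_i^y(x_j)\ge r_j+\gamma,\\-1,&f_i^y(x_j)\le r_j-\gamma,\\0,&\text{otherwise.}\end{cases}$$
For $E\subseteq\{\pm1\}^m$, let $N_i(E)$ count the sets $J\subseteq[m]$ on which $\{h_i^y:y\in E\}$ realizes every pattern in $\{\pm1\}^J$. The empty set counts when $E\ne\emptyset$, and $N_i(\emptyset)=0$. For $\lambda\ge1$ we minimize, over nonempty $E$,
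$$\mathcal L_\lambda(E)=\ln\frac{2^m}{|E|}+\lambda\sum_{i=1}^k\ln N_i(E).\tag{1}$$
The first term is the information revealed about the labels. The second measures the complexity left in the experts.

## III. Optimal Bound for Quantile Rules

**Theorem 1 (Maxima, medians and quantiles).** *For every weighted quantile $G$ and every $\gamma>0$,*
$$\mathrm{fat}_\gamma\big(G(F_1,\dots,F_k)\big)\le80\sum_{i:\,d_i>0}d_i\ln\frac{80D}{d_i}\le80\,D\ln(80k).$$
*The same holds if $w$ and $\theta$ are fixed functions of the input $x$.*

Appendix B contains the proof.

**Remark 1 (Rate interpretation).** Conditioning on an event of probability $p$ costs $\ln(1/p)$ nats. At a minimizer of (1), no event removes more than $1/\lambda$ units of complexity per nat. The proof shows that while some label remains uncertain, an event describing the votes at that point does better, already for $\lambda=5$. Thus $\ln k$ enters only once, through the initial complexity.

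**Remark 2 (Tightness).** For $d\ge4$, maxima of $k$ affine functions on $\mathbb R^d$ have dimension $\Omega(dk\log k)$ [8, Thm. 8]. Fixing some experts to large or small constants turns any order statistic into a maximum or minimum of at least $k/2$ experts. Theorem 1 is therefore optimal, up to its constant, for every order statistic.

**Remark 3 (Two consequences).** For any maps $u_1,\dots,u_k:\Omega\to\Omega$, the robust class $\{x\mapsto\max_if(u_i(x)):f\in F\}$ has dimension at most $80k\ln(80k)\,\mathrm{fat}_\gamma(F)$. Taking values in $\{-1,0,1\}$ and $\gamma=1$ shows that unions, intersections and majority votes of partial concept classes [12] have VC dimension at most $80D\ln(80k)$.

## IV. General Aggregation Rules

### A. Lattice Rules

A lattice rule need not satisfy a linear inequality in the votes. The objective (1) still applies with a larger multiplier.

**Theorem 2 (Max–min formulas).** *There is a universal constant $C$ such that, for every $k\ge3$, every lattice rule $G$ and every $\gamma>0$,*
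$$\mathrm{fat}_\gamma\big(G(F_1,\dots,F_k)\big)\le C\,D\,\frac{\ln^2k}{\ln\ln k}.$$

Appendix C contains the proof.

**Remark 4 (Two levels).** For a maximum of $K$ minima over disjoint groups of $\ell$ experts, applying Theorem 1 twice gives $6400\,D\ln(80K)\ln(80\ell)$. This has the optimal order when either $K$ or $\ell$ is bounded.

### B. Rules That Blend Experts

**Theorem 3 (Selection is necessary).** *Suppose $G$ commutes with shifts and is not a selection rule. For every $\gamma>0$ and every $m$, there are finite classes $F_1,\dots,F_k$ on $m$ points with*
$$\mathrm{fat}_\gamma(F_i)\le1\quad(i\in[k]),\qquad\mathrm{fat}_\gamma\big(G(F_1,\dots,F_k)\big)=m.$$
*For the mean of $k\ge2$ experts, all functions can be chosen bounded by $2\gamma$.*

Appendix D contains the proof.

**Remark 5 (Scope).** Besides the mean, Theorem 3 covers log-sum-exp, the softmax-weighted average, and the average of the two middle values for even $k$. In the arXiv text of [8] that we consulted, the $D\log^2D$ bound is stated for all shift-commuting rules, including the mean. Theorem 3 shows that this statement needs a further hypothesis. Its proof applies $G$ to thresholded values, which is valid for lattice rules.

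## V. A Superpolynomial Packing

The Boolean bound of [3], [4] follows by counting with Sauer's lemma. The natural real-valued analogue would count functions at pairwise sup-distance at least $2\gamma$. Indeed, for a lattice rule the $2^m$ tuples $(f_1^y,\dots,f_k^y)$ are separated in this sense, and they form a class of dimension at most $D$ on $km$ points. A packing bound $(en/d)^{O(d)}$ for dimension $d$ on $n$ points would therefore give $m=O(D\log k)$.

Alon et al. [2] proved the packing bound $\exp(O(d\log^2n))$ for functions with a bounded number of values. The next theorem shows that it cannot be made polynomial.

**Theorem 4 (No same-scale Sauer lemma).** *There is $c>0$ such that, for every sufficiently large $n$, some $F\subseteq\{-1,0,1\}^n$ satisfies:*

- *$\mathrm{fat}_\gamma(F)\le1$ for every $\gamma>1/2$;*
- *$\|f-g\|_\infty=2$ for all distinct $f,g\in F$;*
- *$|F|\ge\exp(c\ln^{3/2}n)$.*

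Appendix E contains the proof. It combines the pairwise keys of Blom's scheme [16] with Erdős's tournaments that have no small dominating set [17].

Superpolynomial lower bounds were known for disambiguations and covers [12], [18], [19]. They do not imply Theorem 4. For instance, the classes in [12] come from biclique partitions, so the Graham–Pollak theorem limits their packings to $n+1$ functions. The largest earlier packing in dimension one that we know of has size $n^{2-o(1)}$ and follows from [20]. Theorem 4 does not address the conjecture of Rudelson and Vershynin [14], which allows an arbitrary constant loss of scale.

## VI. Conclusion

Maxima, medians and weighted quantiles of real-valued classes obey the same $D\log k$ law as Boolean aggregates, with no loss of scale. Rules that blend their experts obey no same-scale bound. Two gaps remain. We do not know whether $O(D\log k)$ holds for every lattice rule. We also do not know where the packing exponent of Section V lies between $3/2$ and $2$.

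## Appendix A. Properties of the Minimizer

Let $E^*$ minimize (1), and let $Y$ be uniform on $E^*$. Call coordinate $j$ *balanced* if both values of $Y_j$ have probability at least $1/4$.

**Lemma 1.** *If no coordinate is balanced, then*
$$m\le16\lambda\sum_{i:\,d_i>0}d_i\ln\frac{16\lambda D}{d_i}\le16\lambda D\ln(16\lambda k).$$

*Proof.* Each $Y_j$ has entropy at most $\frac14\ln4+\frac34\ln\frac43\le\ln2-\frac18$. By subadditivity of entropy and minimality of $E^*$,
$$\frac m8\le\ln\frac{2^m}{|E^*|}\le\mathcal L_\lambda(E^*)\le\lambda\sum_i\ln N_i(\{\pm1\}^m).\tag{2}$$
Every set counted by $N_i$ is $\gamma$-shattered by $F_i$, so it has at most $d_i$ elements. If $D=0$, then (2) gives $m=0$.

Otherwise put $H=\sum_{d_i>0}(d_i/D)\ln(D/d_i)$, so that $0\le H\le\ln k$. The claim is that $z=m/D$ satisfies $z\le16\lambda(\ln(16\lambda)+H)$. We may assume $z\ge1$. Then $N_i\le(em/d_i)^{d_i}$ when $d_i>0$, and (2) gives
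$$z\le8\lambda(1+\ln z+H).$$
Substituting $1+\ln z\le\ln(16\lambda)+z/(16\lambda)$ proves the claim. ∎

**Lemma 2.** *Fix a coordinate $j$ and put $V_i=h_i^Y(j)$. There are numbers $q_i^+,q_i^-\ge0$ with $q_i^++q_i^-\le1$ such that, for each sign $\sigma$ and each $I\subseteq[k]$,*
$$\mathbb P(V_i=\sigma\text{ for all }i\in I)\le\prod_{i\in I}(q_i^\sigma)^\lambda.\tag{3}$$

*Proof.* Let $E_i^\sigma=\{y\in E^*:h_i^y(j)=\sigma\}$ and $q_i^\sigma=N_i(E_i^\sigma)/N_i(E^*)$.

A set counted by $N_i(E_i^+)$ or $N_i(E_i^-)$ omits $j$ and is counted by $N_i(E^*)$. If $J$ is counted by both, then $J\cup\{j\}$ is also counted by $N_i(E^*)$. Hence $q_i^++q_i^-\le1$.

Let $B\subseteq E^*$ be the event in (3), which we may assume nonempty. The inequality $\mathcal L_\lambda(B)\ge\mathcal L_\lambda(E^*)$ reads
$$\frac{|B|}{|E^*|}\le\prod_{i=1}^k\Big(\frac{N_i(B)}{N_i(E^*)}\Big)^\lambda.$$
Each $N_i$ is monotone under inclusion. So the $i$-th ratio is at most $q_i^\sigma$ for $i\in I$, and at most $1$ otherwise. ∎

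In the next two appendices, $s_i$ denotes a sign maximizing $q_i^\sigma$, and
$$\eta_i=q_i^{-s_i}\le\tfrac12.$$
Both $q_i^+$ and $q_i^-$ are at most $1-\eta_i$. Thus (3) gives, for each sign $\sigma$,
$$\mathbb P(V_i=-s_i)\le\eta_i^\lambda,\qquad\mathbb P(V_i=\sigma\text{ for all }i\in I)\le\exp\Big(-\lambda\sum_{i\in I}\eta_i\Big).\tag{4}$$

## Appendix B. Proof of Theorem 1

Take $\lambda=5$. By Lemma 1, it suffices to show that no coordinate is balanced. Suppose $j$ is balanced, and let $w,\theta$ be the parameters of the rule at $x_j$. By the definition of a quantile,
$$Y_j=+1\ \Rightarrow\sum_{i:\,V_i=+1}w_i\ge\theta,\qquad Y_j=-1\ \Rightarrow\sum_{i:\,V_i=-1}w_i>1-\theta.\tag{5}$$

Start with the events $B^\sigma=\{Y_j=\sigma\}$ for $\sigma=\pm1$. We repeat the following step as long as both events have probability at least $1/8$.

Put $a_i^\sigma=\mathbb P(V_i=\sigma\mid B^\sigma)$. Averaging (5) gives $\sum_iw_i(a_i^++a_i^-)>1$. Select an index $i$ with $a_i^++a_i^->1$, and write $s=s_i$. By (4),
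$$1-a_i^{s}<a_i^{-s}\le8\eta_i^5\le\eta_i/2.$$
Replace $B^s$ by $B^s\cap\{V_i=s\}$, and replace $B^{-s}$ by $B^{-s}\setminus\{V_i=-s\}$. Each event keeps at least a fraction $1-\eta_i/2\ge3/4$ of its probability.

After this step $a_i^{-s_i}$ is zero and remains zero, so $i$ is never selected again. The procedure therefore stops. Let $I$ be the set of selected indices.

At the end, both events have probability at least $\frac34\cdot\frac18=\frac3{32}$. One of them has fallen from at least $1/4$ to below $1/8$, so
$$\frac12>\prod_{i\in I}\Big(1-\frac{\eta_i}2\Big)\ge1-\frac12\sum_{i\in I}\eta_i.$$
Hence $\sum_{i\in I}\eta_i>1$. For some sign $\sigma$, the set $I_\sigma=\{i\in I:s_i=\sigma\}$ then satisfies $\sum_{i\in I_\sigma}\eta_i>1/2$.

By construction, $V_i=\sigma$ for all $i\in I_\sigma$ on the final event $B^\sigma$. The second bound in (4) gives
$$\frac3{32}\le\mathbb P(B^\sigma)\le e^{-5/2}<\frac3{32},$$
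a contradiction. ∎

## Appendix C. Proof of Theorem 2

We use the spread lemma [15], [21], in the following form (see [22]).

**Spread lemma.** *There is a universal $K_0$ with the following property. Let $k\ge2$ and $\kappa\ge K_0\ln k$. Let $A$ be a random subset of $[k]$ with $\mathbb P(I\subseteq A)\le\kappa^{-|I|}$ for all $I\subseteq[k]$. Then a uniformly random subset of $[k]$ contains a set in the support of $A$ with probability at least $0.9$.*

By adding unused singleton classes and enlarging $C$, we may assume that $k$ exceeds any fixed constant. Put
$$\eta=(\ln k)^{-1/2},\qquad\lambda=\frac{4\ln k}{\ln\ln k},\qquad\kappa=\frac{e^{\lambda\eta}}8.$$
Then $\eta^\lambda=k^{-2}$, and $\kappa\ge K_0\ln k$ for large $k$. By Lemma 1, it again suffices to rule out a balanced coordinate $j$.

Let $L=\{i:\eta_i<\eta\}$, and let $R$ be the event that $V_i=-s_i$ for some $i\in L$. By (4), $\mathbb P(R)\le1/k\le1/8$. So each event $B^\sigma=\{Y_j=\sigma\}\setminus R$ has probability at least $1/8$.

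Let $A^\sigma(y)=\{i\notin L:h_i^y(j)=\sigma\}$. For nonempty $I$, (4) gives
$$\mathbb P\big(I\subseteq A^\sigma(Y)\mid B^\sigma\big)\le8e^{-\lambda\eta|I|}\le\kappa^{-|I|}.$$
Apply the spread lemma to a uniform set $U$ for $\sigma=+1$, and to its complement for $\sigma=-1$. Both conclusions hold together with positive probability. Hence there are $y\in B^+$ and $y'\in B^-$ with $A^+(y)\cap A^-(y')=\emptyset$.

Since $y_j=+1$, some $A\in\mathcal A$ has $h_i^y(j)=+1$ for all $i\in A$. Since $y'_j=-1$, some $i$ in this set has $h_i^{y'}(j)=-1$. If $i\notin L$, this contradicts disjointness. If $i\in L$, one of the two votes equals $-s_i$, so $y$ or $y'$ lies in $R$. This is also a contradiction. ∎

## Appendix D. Proof of Theorem 3

Let $Z=\{v:G(v)=0\}$. For every $v$ we have $v-G(v)\mathbf 1\in Z$. If finitely many hyperplanes of the form $\{v_i=a\}$ covered $Z$, then $G$ would be a selection rule. We can therefore choose points $z^y\in Z$ for $y\in\{\pm1\}^m$, one at a time, so that any two differ in every coordinate.

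On the domain $[m]$, define
$$f_i^y(j)=z_i^y+\gamma y_j,\qquad F_i=\{f_i^y:y\in\{\pm1\}^m\}.$$
Then $G(f_1^y(j),\dots,f_k^y(j))=\gamma y_j$, so the aggregate class shatters $[m]$.

Suppose $F_i$ shatters two points $j,l$ with witness $r$. Let $f_i^y$ realize the pattern $(+,-)$, and let $f_i^{y'}$ realize $(-,+)$. Two values of one function in $F_i$ differ by at most $2\gamma$. The first pattern thus forces $r_j\le r_l$, and the second forces $r_l\le r_j$.

So $r_j=r_l$, and all four margin inequalities are equalities. It follows that $z_i^y=r_j=z_i^{y'}$ with $y\ne y'$, a contradiction.

For the mean, take $z^y=t_y(k-1,-1,\dots,-1)$ with distinct $t_y\in(0,\gamma/k)$. ∎

## Appendix E. Proof of Theorem 4

Let $r$ be a large integer, $T=4^r$ and $q=64^r$.

**Step 1: a tournament.** For a tournament on $[T]$, let $\mathrm{In}(t)$ be the set of in-neighbors of $t$. We fix a tournament in which every $\mathrm{In}(t)$ is nonempty and, for every $U\subseteq[T]$ with $|U|<r$,
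$$\big|\{t\notin U:\mathrm{In}(t)\cap U=\emptyset\}\big|\ge2^{r-1}.\tag{6}$$
A random tournament has these properties with probability tending to one. The count in (6) is binomial with mean at least $(T-r)2^{1-r}\ge2^r$. By Chernoff's bound, (6) fails for a given $U$ with probability at most $\exp(-2^r/8)$, and there are at most $T^r$ sets $U$. Some $\mathrm{In}(t)$ is empty with probability at most $T2^{1-T}$.

**Step 2: a class of dimension one.** Let $v_1,\dots,v_T\in\mathbb F_q^{2r}$, to be chosen in Step 4. The domain is $[T]\times\mathbb F_q^{2r}\times\mathbb F_q^{2r}$, of size $n_r=2^{24r^2+2r}$. For $M\in\mathbb F_q^{2r\times2r}$, define
$$f_M(t,a,b)=\begin{cases}+1,&a=Mv_t\text{ and }b=M^\top v_t,\\-1,&v_s^\top a\ne v_s^\top Mv_t\text{ for all }s\in\mathrm{In}(t),\\0,&\text{otherwise.}\end{cases}$$
The first two cases are disjoint because $\mathrm{In}(t)\ne\emptyset$.

For $\gamma>1/2$, shattering two distinct points $(t,a,b)$ and $(s,a',b')$ requires all four value pairs in $\{\pm1\}^2$. If $s=t$, the pair $(+1,+1)$ is impossible. Otherwise assume, by symmetry, that $s\in\mathrm{In}(t)$.

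The value $+1$ at the second point implies $v_s^\top Mv_t=b'^\top v_t$. So the pair $(+1,+1)$ implies $v_s^\top a=b'^\top v_t$, while the pair $(-1,+1)$ implies $v_s^\top a\ne b'^\top v_t$. Neither condition involves $M$, so the two pairs cannot both occur. The dimension is therefore at most one.

Call a matrix $\Delta$ *bad* if every $t$ has some $s\in\mathrm{In}(t)$ with $v_s^\top\Delta v_t=0$. If $M-M'$ is not bad, choose $t$ witnessing this. At the point $(t,Mv_t,M^\top v_t)$ we have $f_M=+1$ and $f_{M'}=-1$. It remains to make bad matrices rare.

**Step 3: a bad matrix satisfies many equations.** Let $\Gamma_\Delta$ be the graph whose edges are the pairs $\{s,t\}$ with $s\in\mathrm{In}(t)$ and $v_s^\top\Delta v_t=0$. We claim that, if $\Delta$ is bad, then $\Gamma_\Delta$ contains vertex-disjoint stars with at most $r$ edges each and $r^2$ edges in total.

Let $U$ be the set of vertices of degree at least $2r^2$. If $|U|\ge r$, choose $r$ centers in $U$ and greedily give each of them $r$ leaves of its own. This is possible because the centers and leaves together occupy only $r+r^2$ vertices.

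If $|U|<r$, then (6) and badness show that $\Gamma_\Delta-U$ has at least $2^{r-1}$ non-isolated vertices. Take a maximal matching in this graph, with $p$ edges. Every non-isolated vertex is adjacent to a matched vertex, so $2^{r-1}\le2p\cdot2r^2$. Hence $p\ge r^2$ for large $r$, which proves the claim.

**Step 4: choosing the vectors.** Draw the $v_t$ independently and uniformly. Fix $\Delta$ of rank greater than $r$, and consider a star with center $t$ and $l$ leaves, where $1\le l\le r$.

With probability at least $1-2q^{-r}$, both $\Delta v_t$ and $\Delta^\top v_t$ are nonzero. Given such a $v_t$, each edge imposes a nontrivial linear equation on the vector of its own leaf. The star thus lies in $\Gamma_\Delta$ with probability at most
$$2q^{-r}+q^{-l}\le(3/q)^l.$$
Vertex-disjoint stars give independent events, and there are at most $T^{2r^2}$ sets of $r^2$ edges. By Step 3,
$$\mathbb P(\Delta\text{ is bad})\le(3T^2/q)^{r^2}=(3\cdot4^{-r})^{r^2}.$$

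A matrix of rank at most $r$ is specified by the positions of $r$ spanning columns, their $2r^2$ entries, and $r^2$ coefficients for the other columns. Such matrices form a fraction at most $4^rq^{-r^2}$ of all matrices. For large $r$, the expected fraction of bad matrices is therefore at most
$$(3\cdot4^{-r})^{r^2}+4^rq^{-r^2}\le2^{-r^3}.$$
Fix vectors for which the fraction is at most $2^{-r^3}$.

**Step 5: the packing.** The bad set contains $0$ and is closed under negation. Let $\mathcal M$ be a maximal set of matrices in which no two distinct members have a bad difference. By maximality, the translates of the bad set by $\mathcal M$ cover all matrices, so $|\mathcal M|\ge2^{r^3}$.

By Step 2, $F=\{f_M:M\in\mathcal M\}$ has dimension at most one and pairwise distances $2$. For general $n$, take the largest $r$ with $n_r\le n$ and pad with zero coordinates. Since $r=\Theta(\sqrt{\ln n})$, we obtain $|F|\ge\exp(c\ln^{3/2}n)$. ∎
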